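# A Short Proof of Near-Logarithmic Neyman Regret for Adaptive Experimental Design

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit adaptive designs for estimating the average treatment effect (ATE) when the potential outcomes are fixed. Noarov, Fogliato, Bertran and Roth (2025) showed that a clipped form of gradient descent, ClipOGD$^{\mathrm{SC}}$, has anytime Neyman regret $\widetilde O(\log T)$. We give a self-contained, half-page proof of their theorem, for the same design and under the same assumptions. Their analysis tracks the error caused by clipping round by round. Ours never estimates this error. It bounds one potential directly until the optimal probability enters the clipping interval, and applies the textbook gradient descent inequality afterwards. The additive term of the bound drops from quadratic to linear in that entry time. The same potential gives $O(\log T)$ regret, with no further factor, for slowly growing clipping functions. It also shortens the analysis of the multigroup design.

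## 1 Introduction

The precision of a randomized trial depends on how units are divided between treatment and control. The best fixed treatment probability, known as the Neyman allocation, is a function of outcomes that the experimenter has not yet seen. When units arrive one at a time, one can try to learn it during the trial. The excess variance incurred while learning, suitably rescaled, is the *Neyman regret*.

For arbitrary fixed outcomes, Dai, Gradu and Harshaw (2023) obtained $\widetilde O(\sqrt T)$ Neyman regret over $T$ units. Their design runs online gradient descent and clips its iterates to a growing interval $[1/h(t),1-1/h(t)]$. Noarov et al. (2025) strengthened the bounds assumed on the outcomes and used step sizes of order $1/t$. Their main theorem bounds the expected regret by
$$O\big(h(T)^5\log T+m^2\big),$$
where $m$ is the round from which the interval is guaranteed to contain the Neyman allocation. Zhou, Wang, Qiao and Li (2026, Theorem 1) extend this to differentially private designs. Their bound retains both the factor $h(T)^5$ and a term quadratic in $m$. In neighboring settings, Neopane, Ramdas and Singh (2025) obtain logarithmic regret for i.i.d. outcomes, and Chen, Ge, Qian and Harshaw (2025) treat regression-adjusted estimators under moment conditions.

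**Our contributions.** Gradient descent on strongly convex losses over a fixed interval takes only a few lines to analyze. Most of the proof of Noarov et al. is spent on a correction for the rounds in which the optimum lies outside the current interval. We ask two questions.

I. Can the theorem be proved without this correction?

II. Which parts of the bound reflect the design, and which come from its analysis?

**Contribution I: A short proof of the main regret bound.** We prove the theorem at full strength, with explicit constants and with $m$ in place of $m^2$ (Theorem 3.2). The proof uses one potential and no auxiliary lemmas.

The one-step inequality is that of Hazan, Agarwal and Kale (2007), written in the potential form of Bansal and Gupta (2019). The location of the optimum and the moments of the gradient estimate appear in Dai et al., and the curvature bound appears in Noarov et al. We rederive each in a line. Treating an initial phase separately is also a familiar device, used by Neopane et al. for a different design. Our observation is that it makes the clipping correction unnecessary.

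**Contribution II: Further guarantees from the same potential.** The factor $h(T)^5$ can be removed whenever $h(t)=o(t^{1/3})$, and the exponent $1/3$ is sharp. To our knowledge this is new. We also give a direct proof of the multigroup bound of Noarov et al., with the outcome assumption imposed on each group. Neither result is needed for Contribution I.

**Organization.** Section 2 sets up the problem. Section 3 states the non-contextual results and compares the two proofs. Section 4 treats groups. Appendix A.1 is the entire proof of the main theorem, and the remaining appendices prove the further guarantees.

## 2 Preliminaries

**Setting.** Unit $t=1,2,\dots$ has fixed real potential outcomes $y_t(1)$ and $y_t(0)$. We write
$$a_t=y_t(1)^2,\qquad b_t=y_t(0)^2,\qquad S_T(i)=\Big(\frac1T\sum_{t\le T}y_t(i)^2\Big)^{1/2}.$$

**Adaptive design.** In round $t$ the experimenter chooses $p_t\in(0,1)$ from the history, draws $Z_t\sim\mathrm{Bernoulli}(p_t)$, and sees only $Y_t=y_t(Z_t)$. We let $\mathbb E_t$ denote expectation given $Z_1,\dots,Z_{t-1}$.

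**Objective.** The ATE $\frac1T\sum_{t\le T}(y_t(1)-y_t(0))$ is estimated without bias by $\frac1T\sum_{t\le T}Y_t\big(\frac{Z_t}{p_t}-\frac{1-Z_t}{1-p_t}\big)$. Up to a term that no design affects, the variance of this estimator is $T^{-2}\sum_{t\le T}\mathbb E f_t(p_t)$ (Dai et al., Proposition 2.2), where
$$f_t(p)=\frac{a_t}{p}+\frac{b_t}{1-p}.$$
This motivates the next definition and is not used in the proofs.

**Definition 2.1 (Neyman Regret).** The Neyman regret after $T$ rounds is
$$\mathrm{RegVar}_T=\sum_{t\le T}f_t(p_t)-\inf_{p\in(0,1)}\sum_{t\le T}f_t(p).$$

The sum $\sum_{t\le T}f_t(p)=T\big(S_T(1)^2/p+S_T(0)^2/(1-p)\big)$ is convex. When $S_T(0)$ and $S_T(1)$ are positive, setting its derivative to zero gives the nonrandom minimizer
$$p_T^*=\frac{S_T(1)}{S_T(0)+S_T(1)}.\tag{1}$$

## 3 Non-Contextual ATE Estimation

### 3.1 The Design and Its Neyman Regret

**The design.** A *clipping function* is a nondecreasing map $h:\mathbb N_+\to[2,\infty)$ with $h(t)\to\infty$. This includes every choice allowed by Noarov et al. Put
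$$I_t=[1/h(t),\,1-1/h(t)],\qquad h_{\mathrm{inv}}(x)=\min\{t\in\mathbb N_+:h(t)\ge x\}.$$
Thus $h_{\mathrm{inv}}$ is the inverse of $h$, rounded up to an integer. Let $\Pi_I$ denote projection onto an interval $I$.

> **Algorithm 1: ClipOGD$^{\mathrm{SC}}$** (Noarov et al., 2025), with parameters $c$ and $h$.
>
> Start from $p_1=1/2$. In each round $t$, draw $Z_t\sim\mathrm{Bernoulli}(p_t)$, observe $Y_t$, and set
> $$g_t=-\frac{a_tZ_t}{p_t^3}+\frac{b_t(1-Z_t)}{(1-p_t)^3},\qquad p_{t+1}=\Pi_{I_{t+1}}\Big(p_t-\frac{g_t}{2c^2(t+1)}\Big).$$

We work under their assumption.

**Assumption 3.1 (Outcome Bounds).** There are constants $0<c\le C$ such that, for all $t,T\ge1$,
$$a_t,b_t\le C^2,\qquad a_t+b_t\ge c^2,\qquad S_T(0),S_T(1)\ge c.$$

Throughout, we set
$$A=1+C/c,\qquad m=h_{\mathrm{inv}}(A).$$

**Theorem 3.2 (Neyman Regret Bound).** *Under Assumption 3.1, for every clipping function $h$ and every $T\ge1$, Algorithm 1 satisfies*
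$$\mathbb E[\mathrm{RegVar}_T]\le\frac{C^4}{2c^2}\,h(T)^5\log(T+1)+3AC^2m.\tag{2}$$

The proof is in Appendix A.1. With constants depending only on $c$ and $C$, the bound is
$$O\big(h(T)^5\log T+h_{\mathrm{inv}}(1+C/c)\big).$$
This implies Theorem 3.2 of Noarov et al., where the last term is squared. In particular, a slowly growing $h$ gives their anytime $\widetilde O(\log T)$ guarantee. The proof also shows that (2) remains true with $c^2(T+1)\,\mathbb E[(p_{T+1}-p_T^*)^2]$ added on the left.

### 3.2 Technical Overview

The usual analysis of gradient descent relies on projection never moving the iterate away from $p_T^*$. Before round $m$ this can fail, since $p_T^*$ may lie outside the interval.

Noarov et al. handle the failure with a perturbed projection inequality from Dai et al. Squaring that inequality creates cross terms, which they control through the first absolute moment of $g_t$. They carry the resulting errors through the one-step bound and the telescoping sum, and then estimate the error sums. One of these is $\sum_{t\le m}t/h(t)$, the source of their $m^2$ term.

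None of those steps is needed. They serve to control the losses before round $m$ and the distance $|p_m-p_T^*|$. But each of these losses is at most $2AC^2$, because the interval is still narrow, and the distance is at most $1$. So we can start the usual analysis at round $m$, whatever the earlier updates were.

### 3.3 The Role of the Clipping Function

The factor $h(T)^5$ pays for the variance of $g_t$ near $0$ and $1$. The losses are also strongly curved there, and this curvature can absorb the variance.

**Theorem 3.3 (Logarithmic Regret without a Clipping Factor).** *Suppose Assumption 3.1 holds, and let $n\ge m$ be an integer such that $2A^3h(t)^3\le t$ for all $t\ge n$. Then, for every $T\ge1$, Algorithm 1 satisfies*
$$\mathbb E[\mathrm{RegVar}_T]\le16A^7C^2\log(T+1)+3C^2n\,h(n).$$

The proof is in Appendix A.2. Such an $n$ exists whenever $h(t)=o(t^{1/3})$. For $h(t)=2t^{1/4}$ one can take $n=\lceil(16A^3)^4\rceil$. The regret is then $O(\log T)$, with polynomial dependence on $C/c$.

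Appendix A.3 gives two examples that limit further improvement. The term linear in $m$ in (2) cannot be replaced by $o(m)$, and the choice $h(t)=2t^{1/3}$ can produce regret of order $T^{4/3}$.

## 4 Multigroup ATE Estimation

**The contextual setting.** Suppose each unit reveals a fixed covariate $x_t$ before assignment. Let $\mathcal G$ be a family of $d$ sets of covariates, which may overlap, and let $\mathcal G_t=\{G\in\mathcal G:x_t\in G\}$. Write $\mathrm{RegVar}_T(G)$ for the regret of Definition 2.1 with both sums restricted to rounds with $x_t\in G$. Let $R^+$ denote the coordinatewise positive part of a vector $R$.

> **Algorithm 2: MGATE** (Noarov et al., 2025).
>
> Start from $p_{1,G}=1/2$ for all $G$, and $R_0=0\in\mathbb R^d$. In round $t$:
>
> 1. Let $w_t$ be the probability vector on $\mathcal G_t$ proportional to $R_{t-1}^+$. Draw $Z_t$ with probability $p_t=\sum_{G\in\mathcal G_t}w_{t,G}\,p_{t,G}$.
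> 2. Form the estimated loss
> $$\tilde f_t(p)=\frac{a_tZ_t}{p_t\,p}+\frac{b_t(1-Z_t)}{(1-p_t)(1-p)}.$$
> 3. For $G\in\mathcal G_t$, with $k=|\{s\le t:x_s\in G\}|$, set
> $$r_{t,G}=\sum_{H\in\mathcal G_t}w_{t,H}\tilde f_t(p_{t,H})-\tilde f_t(p_{t,G}),\qquad p_{t+1,G}=\Pi_{I_k}\Big(p_{t,G}-\frac{\tilde f_t'(p_{t,G})}{2c^2k}\Big).$$
> 4. For the other groups, set $r_{t,G}=0$ and $p_{t+1,G}=p_{t,G}$. Put $R_t=R_{t-1}+r_t$.

Two degenerate cases need a convention. We take $w_t$ uniform if $R_{t-1}^+$ vanishes on $\mathcal G_t$, and $p_t=1/2$ if $\mathcal G_t$ is empty.

The original description multiplies all weights by a common scalar, which cancels on normalization. The weights are therefore those of *regret matching* (Hart and Mas-Colell, 2000).

**Theorem 4.1 (Multigroup Regret Bound).** *Suppose Assumption 3.1 holds. Let $G\in\mathcal G$ be such that the averages of $a_t$ and of $b_t$ over $\{t\le T:x_t\in G\}$ are both at least $c^2$. Then Algorithm 2 satisfies*
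$$\mathbb E[\mathrm{RegVar}_T(G)]\le C^2h(T)^2\sqrt{dT}+\frac{C^4}{2c^2}h(T)^5\log T+3AC^2m.$$

This recovers the rate $O(\sqrt d\,h(T)^5\sqrt T)$ of their Theorem 4.2. Their proof combines a regret bound of Orabona and Pál (2018) with a sleeping-experts reduction. In Appendix B we use instead the quadratic potential argument of Blackwell (1956) and Hart and Mas-Colell, which Cesa-Bianchi and Lugosi (2003) extended to experts that may be inactive.

**Remark 4.2 (The Groupwise Condition).** Noarov et al. do not state the condition on group averages separately, but some such condition is necessary. Let $(a_t,b_t)=(2,1)$ for odd $t$ and $(0,1)$ for even $t$. Assumption 3.1 holds with $c=1$ and $C=\sqrt2$. On the group of even units, $f_t(p)=1/(1-p)$ has infimum $1$. Any design confined to $I_T$ therefore has regret at least $\lfloor T/2\rfloor/h(T)$ on this group. For slowly growing $h$, that is not $O(h(T)^5\sqrt T)$.

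## 5 Conclusion

The near-logarithmic Neyman regret of ClipOGD$^{\mathrm{SC}}$ follows from the ordinary analysis of strongly convex gradient descent, started once the optimum is feasible. The same potential improves the dependence on the clipping function and handles the multigroup design. We have not optimized the powers of $A$ in Theorem 3.3, and the design still requires a known lower bound $c$.

## A Non-Contextual Setting: Proofs

### A.1 The Main Regret Bound: Proof of Theorem 3.2

Fix $T$ and write $q=p_T^*$. Since $S_T(0),S_T(1)\in[c,C]$, equation (1) gives $\min\{q,1-q\}\ge c/(c+C)=1/A$. Hence $q\in I_t$ for all $t\ge m$. Define
$$W_t=\sum_{s<t}\big(f_s(p_s)-f_s(q)\big)+c^2t\,(p_t-q)^2.$$
As $\mathrm{RegVar}_T\le W_{T+1}$, it suffices to bound $\mathbb E W_{T+1}$.

*Up to round $m$.* For $s<m$ we have $f_s(p_s)\le2C^2h(s)\le2AC^2$. Also $f_s(q)\ge0$ and $|p_t-q|\le1$. Therefore
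$$W_t\le(2AC^2+c^2)\,m\le3AC^2m\qquad\text{for }t\le m.\tag{3}$$
This settles the case $T<m$.

*From round $m$ on.* Let $t\ge m$. Projection onto $I_{t+1}$ does not increase the distance to $q\in I_{t+1}$. Expanding the square gives
$$c^2(t+1)(p_{t+1}-q)^2\le c^2(t+1)(p_t-q)^2+g_t(q-p_t)+\frac{g_t^2}{4c^2(t+1)}.$$
Averaging over the two values of $Z_t$, we find
$$\mathbb E_tg_t=-\frac{a_t}{p_t^2}+\frac{b_t}{(1-p_t)^2}=f_t'(p_t),\qquad\mathbb E_tg_t^2=\frac{a_t^2}{p_t^5}+\frac{b_t^2}{(1-p_t)^5}\le2C^4h(t)^5.$$
Consequently
$$\mathbb E_t[W_{t+1}-W_t]\le\Big[f_t(p_t)+f_t'(p_t)(q-p_t)+c^2(q-p_t)^2-f_t(q)\Big]+\frac{\mathbb E_tg_t^2}{4c^2(t+1)}.\tag{4}$$
The bracket on the right is nonpositive by Taylor's theorem, because $f_t''(p)=2a_t/p^3+2b_t/(1-p)^3\ge2c^2$. Taking expectations, summing over $m\le t\le T$ and using (3), we obtain
$$\mathbb EW_{T+1}\le3AC^2m+\frac{C^4}{2c^2}\sum_{t=m}^T\frac{h(t)^5}{t+1}\le3AC^2m+\frac{C^4}{2c^2}h(T)^5\log(T+1).\qquad\blacksquare$$

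### A.2 Removing the Clipping Factor: Proof of Theorem 3.3

Keep $q$ and $W_t$ as above. The argument for (3) gives $W_t\le3C^2n\,h(n)$ for $t\le n$. It therefore suffices to bound the right side of (4) by $16A^7C^2/(t+1)$ for $t\ge n$.

In place of Taylor's theorem we use the identity
$$\frac1u-\frac{v-u}{u^2}-\frac1v=-\frac{(u-v)^2}{u^2v}.$$
Since $c^2\le a_t+b_t$ and $a_t,b_t\le A^2c^2$, it shows that the right side of (4) is at most $a_tD(p_t,q)+b_tD(1-p_t,1-q)$, where
$$D(u,v)=\frac{A^2}{4(t+1)u^5}-(u-v)^2\Big(\frac1{u^2v}-1\Big).$$
In both occurrences, $1/h(t)\le u<1$ and $1/A\le v<1$.

If $u\ge v/2$, then $u\ge1/(2A)$. Dropping the subtracted term gives $D(u,v)\le8A^7/(t+1)$.

If $u<v/2$, then $(u-v)^2\ge v^2/4$ and $\frac1{u^2v}-1\ge\frac1{2u^2v}$. Hence, by the choice of $n$,
$$D(u,v)\le\frac1{u^2}\Big(\frac{A^2h(t)^3}{4(t+1)}-\frac1{8A}\Big)\le0.$$

As $a_t+b_t\le2C^2$, the required bound follows. $\blacksquare$

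### A.3 Two Examples

**The linear term is needed.** Take $a_t=1$, $b_t=9$, $c=1$ and $C=3$, so that $A=4$. Given $m\ge2$, choose $h$ with $h(m-1)\le3$ and $h(m)=4$. The common loss has minimum $f_t(1/4)=16$, while $f_t(p)\ge f_t(1/3)=16.5$ for $p\ge1/3$. Thus $\mathrm{RegVar}_m\ge(m-1)/2$. At $T=m$, the first term of (2) is only $O(\log m)$.

**The exponent $1/3$ is sharp.** Take $a_t=b_t=c=C=1$ and $h(t)=2t^{1/3}$, and put $\delta_t=1/h(t)$. We claim that $p_t$ is always an endpoint of $I_t$. This holds for $t=1$. For the inductive step, assume by symmetry that $p_t=\delta_t$.

If $Z_t=1$, the gradient step moves up by $4t/(t+1)\ge2$, so $p_{t+1}=1-\delta_{t+1}$. If $Z_t=0$, it moves down by at least
$$\frac1{2(t+1)}\ge\frac{\delta_t}{t+1}\ge\delta_t-\delta_{t+1},$$
where we used $\delta_{t+1}/\delta_t\ge t/(t+1)$. In this case $p_{t+1}=\delta_{t+1}$.

On every sample path, therefore, $\mathrm{RegVar}_T\ge\sum_{t\le T}(2t^{1/3}-3)=\Omega(T^{4/3})$.

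## B Multigroup Setting: Proof of Theorem 4.1

All probabilities $p_t$ and $p_{t,H}$ with $t\le T$ lie in $I_T$. For $p\in I_T$ determined by the history, averaging over $Z_t$ gives
$$\mathbb E_t\tilde f_t(p)=f_t(p),\qquad\mathbb E_t\tilde f_t'(p)=f_t'(p),\qquad\mathbb E_t[\tilde f_t'(p)^2]=\frac{a_t^2}{p_tp^4}+\frac{b_t^2}{(1-p_t)(1-p)^4}\le2C^4h(T)^5.\tag{5}$$
Also $0\le\tilde f_t(p)\le C^2h(T)^2$, so $|r_{t,H}|\le C^2h(T)^2$ for all $H$. Let $t_1<\dots<t_N$ be the rounds up to $T$ with $x_t\in G$.

*The design against the group's iterates.* The vector $r_t$ is supported on $\mathcal G_t$ and is orthogonal to $w_t$. On $\mathcal G_t$, the vector $R_{t-1}^+$ is a multiple of $w_t$, possibly zero. Hence $\langle R_{t-1}^+,r_t\rangle=0$. Using $(x+r)^+\le|x^++r|$ in each coordinate,
$$\|R_t^+\|_2^2\le\|R_{t-1}^++r_t\|_2^2=\|R_{t-1}^+\|_2^2+\|r_t\|_2^2.$$
Summing gives $R_{T,G}\le C^2h(T)^2\sqrt{dT}$. By (5) and the convexity of $f_t$, we have $\mathbb E_tr_{t,G}\ge f_t(p_t)-f_t(p_{t,G})$ whenever $x_t\in G$. Thus
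$$\mathbb E\sum_{j\le N}\big(f_{t_j}(p_{t_j})-f_{t_j}(p_{t_j,G})\big)\le C^2h(T)^2\sqrt{dT}.\tag{6}$$

*The group's iterates against its optimum.* Let $q$ minimize $\sum_{j\le N}f_{t_j}$. By (1) applied to the group, and the condition on its averages, $q\in I_k$ for all $k\ge m$. Define
$$V_k=\sum_{j\le k}\big(f_{t_j}(p_{t_j,G})-f_{t_j}(q)\big)+c^2k\,(p_{t_k+1,G}-q)^2.$$
For $j\le m$, the point $p_{t_j,G}$ equals $1/2$ or lies in $I_{j-1}$, so it belongs to $[1/A,1-1/A]$. As in (3), $V_k\le3AC^2m$ for $k\le m$.

For $k>m$, write $t=t_k$ and $p=p_{t,G}=p_{t_{k-1}+1,G}$. Dropping the projection and expanding the square gives
$$V_k-V_{k-1}\le f_t(p)+\tilde f_t'(p)(q-p)+c^2(q-p)^2-f_t(q)+\frac{\tilde f_t'(p)^2}{4c^2k}.$$
By (5) and Taylor's theorem, the right side has expectation at most $C^4h(T)^5/(2c^2k)$. Hence
$$\mathbb EV_N\le3AC^2m+\frac{C^4}{2c^2}h(T)^5\log T.$$
Discarding the nonnegative last term of $V_N$ and adding (6) proves the theorem. $\blacksquare$
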